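\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\so}{\mathrm{so}}
\newcommand{\gd}{\mathrm{gd}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}[1]{\lVert #1\rVert}
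\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Convergence Rates of Second-Order Methods\\ for Physics-Informed Neural Networks\\ with Heavy-Tailed Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the infinite-width limit, the regularized Newton and Gauss--Newton methods drive the residual of a physics-informed neural network to zero. Under the usual moment assumptions on the weights, the limiting kernel operator is compact, and geometric decay is available only on finitely many modes. We ask how fast the full residual can decay when these assumptions are dropped, and answer this question for shallow networks with exactly imposed Dirichlet conditions and second-order elliptic equations in dimension $d$. For heavy-tailed weights the kernel operator can be unbounded. Gradient descent is then unstable for every step size, while both second-order methods retain a stable limit. We prove that a spectral gap can be achieved if and only if $d=1$. For sources of Sobolev regularity $t\in(0,1/2]$, the best worst-case residual after $k$ second-order steps, over all bounded smooth activations and all distributions of the hidden weights, is $\exp(-k^{1/2})$ for $d=2$ and $k^{-t/(d-2)}$ for $d\geq3$, up to arbitrarily small losses in the exponents. Sine networks with nearly log-uniform frequencies attain these rates, also at polynomial width. The best rate of gradient descent is $k^{-t/\max\{2,d-2\}}$ for $d\geq 2$. At fixed hyperparameters, second-order training therefore improves the optimal order of convergence exactly in dimensions two and three. In the plane it reduces a polynomial iteration count to a polylogarithmic one. The slowest modes are boundary layers created by the factor that enforces the boundary condition.
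\end{abstract}

\section{Introduction}
\label{sec:introduction}

Physics-informed neural networks (PINNs) \cite{raissi} and the deep Galerkin method \cite{dgm} solve a partial differential equation (PDE) by fitting a neural network (NN) to it in the least-squares sense. The resulting problems are badly conditioned, which has made second-order optimizers attractive. Riedl, Sirignano and Spiliopoulos \cite{RSS} recently identified the common infinite-width limit of the regularized Newton and Gauss--Newton methods for PINNs and proved that its residual tends to zero. Their limiting kernel operator has no spectral gap, and their geometric rates concern finitely many eigenmodes.

The operator in \cite{RSS} is compact because the hidden weights are assumed to have finite moments. In regression with a bounded activation, such an assumption has no bearing on compactness. In a PINN it does, since the PDE operator multiplies a neuron with weight $w$ by a factor of size $|w|^2$. Moreover, the limit in \cite{RSS} depends on the kernel operator $\CA$ only through $\CA(\gamma+\CA)^{-1}$, which is bounded even if $\CA$ is not. Second-order methods should therefore tolerate initializations that are out of reach for gradient descent. This suggests the following question.
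\begin{quote}
\emph{Can a heavy-tailed initialization open a spectral gap? If not, what is the best convergence rate that any initialization allows, and does it exceed the best rate of gradient descent?}
\end{quote}

We study this question for the elliptic problem
\begin{equation}\label{eq:PDE}
\CL u=h\quad\text{in }U\subset\R^d,\qquad u=0\quad\text{on }\partial U,
\end{equation}
and for the architecture of \cite{RSS},
\begin{equation}\label{eq:NN}
g^N_\theta(x)=\frac{\chi(x)}{N^\beta}\sum_{i=1}^Nc^i\sigma(w^i\cdot x+\eta^i),\qquad \beta\in(1/2,1).
\end{equation}
All parameters $\theta^i=(c^i,w^i,\eta^i)$ are trained, and the fixed factor $\chi$ enforces the boundary condition.

\paragraph{Training with first- and second-order methods.}
The loss is $L^N(\theta)=\frac12\N{h-\CL g^N_\theta}_{L^2(U)}^2$. For a step size $\alpha>0$, the iteration reads $\theta_{k+1}=\theta_k+\alpha z_k$. The \emph{second-order methods} determine $z_k$ from
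\begin{equation}\label{eq:step}
\big(\gamma N^{1-2\beta}\Id+H^N_{\theta_k}\big)z_k=-\nabla L^N(\theta_k),
\end{equation}
where $\gamma>0$ is fixed. Here $H^N_\theta=\nabla^2L^N(\theta)$ for Newton's method, and $H^N_\theta=\int_U\CL\nabla_\theta g^N_\theta\,(\CL\nabla_\theta g^N_\theta)^\top dx$ for the Gauss--Newton method. \emph{Gradient descent} uses $z_k=-N^{2\beta-1}\nabla L^N(\theta_k)$.

\subsection{Contributions}

Table~\ref{tab:rates} summarizes the answer. Each method is allowed its own best activation and initialization.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& $d=1$ & $d=2$ & $d=3$ & $d\geq4$\\
\midrule
Newton and Gauss--Newton & geometric & $\exp(-k^{1/2})$ & $k^{-t}$ & $k^{-t/(d-2)}$\\
Gradient descent & geometric & $k^{-t/2}$ & $k^{-t/2}$ & $k^{-t/(d-2)}$\\
\bottomrule
\end{tabular}
\caption{Optimal decay of the infinite-width residual after $k$ steps, in the worst case over $\N{h}_{\CH^t(U)}\leq1$, for $0<t\leq1/2$. For $d\geq2$, upper and lower bounds match up to an arbitrarily small change in the exponent of $k$.}
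\label{tab:rates}
\end{table}

\begin{itemize}[leftmargin=25pt]
\item \emph{A limit without moment assumptions.} Theorem~\ref{thm:limit} extends the infinite-width limit of \cite{RSS} to arbitrary tails, for weights sampled below a threshold that grows polynomially with $N$. The limit is governed by a self-adjoint operator that may be unbounded.
\item \emph{Spectral gap.} By Theorem~\ref{thm:gap}, a gap is possible if and only if $d=1$. In that case a sine network with Cauchy weights has one.
\item \emph{Rates for the full residual.} Theorem~\ref{thm:upper} gives explicit initializations that attain the rates for $d\geq2$. Corollary~\ref{cor:finite} transfers them to the nonlinear finite-width iteration.
\item \emph{Lower bounds for all activations and initializations.} Theorem~\ref{thm:lower} proves optimality. It also shows that both ingredients of our construction are needed. In dimensions two and three, the second-order rates can be reached neither under the moment assumptions of \cite{RSS} nor with a sigmoidal activation such as $\tanh$.
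\end{itemize}

\paragraph{Mathematical challenges.}
If the frequencies of a sine network have density $p$, then away from the boundary the kernel operator acts on the frequency $\xi$ roughly like $|\xi|^4p(\xi)$. This would predict a spectral gap for all $d\leq3$, for both kinds of methods. The prediction fails because $\chi$ vanishes on $\partial U$: on boundary layers the relevant size is $|\xi|^2p(\xi)$. Stability of gradient descent requires the first quantity to be bounded, whereas the speed of training is set by the second. Turning this picture into proofs meets two difficulties.

First, a lower bound for gradient descent has to exclude initializations that are designed to favor the boundary. We use that each neuron is constant along hyperplanes, so that tangential oscillations at the boundary extend into the interior. There they are limited by stability.

Second, the coercivity estimate available in the plane does not by itself give a superpolynomial rate, because the iteration could move the residual into ever thinner boundary layers. We rule this out by showing that the iteration is also dissipative in a Sobolev norm of small negative order. This rests on a commutator estimate for $v\mapsto\one_U\CL(\chi v)$, whose leading coefficients are Lipschitz across $\partial U$.

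\subsection{Organization}

Section~\ref{sec:main} states the assumptions and the results. Section~\ref{sec:proof:limit} constructs the limit dynamics. Sections~\ref{sec:proof:upper} and~\ref{sec:proof:lower} prove the upper and lower bounds, and Section~\ref{sec:proof:gap} treats the spectral gap.

\subsection{Related works}

\emph{Convergence of wide PINNs}: For the continuous loss, convergence without a spectral gap was proved in \cite{JSC} for gradient flow and in \cite{RSS} for second-order methods. The latter work builds on the regression analysis \cite{RSSreg}. The effect of Gauss--Newton-type preconditioning on spectral bias is studied in \cite{bonfanti,JVCS}, and the extreme eigenvalues of finite collocation Gram matrices in \cite{JinWu}. For $\alpha=1$, the limiting second-order iteration is iterated Tikhonov regularization, whose rates under abstract source conditions are classical \cite{EHN}. Our polynomial upper bound uses the standard approximation argument of that theory. We are not aware of earlier results on the best rate over all initializations.

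\emph{Initialization and conditioning}: De Ryck et al.\ \cite{deryck} interpret the conditioning of PINNs through the product of the tangent kernel with $\CL^*\CL$ and precondition it by rescaling parameters. He et al.\ \cite{HLZZ} quantify the competition between these two factors for powers of ReLU. The link between frequency distributions and kernels goes back to \cite{RahimiRecht} and was applied to PINNs in \cite{WWP}. Closest to our question is the work of Molina et al.\ \cite{molina}. They show that, when boundary terms are neglected, the speed of gradient flow at a given frequency is governed by the product of the frequency density and the symbol of $\CL^*\CL$, and they design initializations accordingly. For the architecture \eqref{eq:NN}, our results show that the boundary determines the optimal rate.

\emph{Exact boundary conditions}: Xie et al.\ \cite{xie} describe how $\chi$ enters the tangent kernel and study the spectrum of the residual kernel numerically. Approximation and statistical errors of such networks are analyzed in \cite{tepakbong}. That division by $\chi$ costs one derivative is well known from weighted spline methods \cite{HRW}.

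\emph{Techniques}: The planar upper bound combines Nash's decay argument \cite{nash} with a conjugation in the spirit of Davies \cite{davies} and a commutator estimate of Calder\'on type \cite{calderon}. The one-dimensional initialization for gradient descent is a weighted variant of the multilevel frame of Bramble, Pasciak and Xu \cite{BPX}. The finite-width argument follows the neuron-wise reduction in \cite{RSS,RSSreg}.

\subsection{Notation}

We write $\N{\cdot}$ for $L^2$ norms and for operator norms on $L^2$, and $\ip{\cdot}{\cdot}$ for the $L^2$ pairing, taken component-wise for vector-valued functions. Elements of $L^2(U)$ are extended by zero unless stated otherwise. The Sobolev space $\CH^t(U)$ consists of the restrictions of functions in $\CH^t=\CH^t(\R^d)$, and $\CH^2_{(0)}=\CH^2(U)\cap\CH^1_0(U)$. Let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The Fourier multipliers with symbols $\langle\xi\rangle$ and $\one_{\{|\xi|\leq Q\}}$ are denoted by $\Lambda$ and $\Pi_Q$. We set $\Delta_0=\Pi_1$ and $\Delta_j=\Pi_{2^j}-\Pi_{2^{j-1}}$ for $j\geq1$. For $\vartheta=(c,w,\eta)$, the parameter gradient of one neuron is
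\[
s_\vartheta(x)=\big(\sigma(w\cdot x+\eta),\ c\sigma'(w\cdot x+\eta)x,\ c\sigma'(w\cdot x+\eta)\big).
\]
The positive constants $C$ and $\cc$ may change between lines. They do not depend on the width, the number of steps, or the frequency scales $Q$ and $R$ used below.

\section{Discussion of the Main Results}
\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[PDE and boundary factor]\label{asm:PDE}
\leavevmode
\begin{enumerate}[label=A\arabic*,leftmargin=35pt]
\item The domain $U$ is bounded and connected, with $C^\infty$ boundary.
\item The operator $\CL=-\sum a_{ij}\partial_i\partial_j+\sum a_i\partial_i+a_0$ is uniformly elliptic with real coefficients in $C^\infty(\overline U)$, and $\CL:\CH^2_{(0)}\to L^2(U)$ is bijective.
\item The function $\chi\in C^\infty_b(\R^d)$ is positive in $U$ and vanishes on $\partial U$ with nonzero normal derivative.
\end{enumerate}
\end{assumption}

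By the Fredholm alternative, the formal adjoint $\CL^\dagger:\CH^2_{(0)}\to L^2(U)$ is bijective too. Both inverses map $\CH^n(U)$ boundedly into $\CH^{n+2}(U)$ for all integers $n\geq0$ \cite[Sections~6.2--6.3]{evans}.

\begin{assumption}[Neural network]\label{asm:NN}
The activation $\sigma$ and the law $\mu_0$ of $\vartheta=(c,w,\eta)$ satisfy:
\begin{enumerate}[label=B\arabic*,leftmargin=35pt]
\item The function $\sigma\in C^4_b(\R)$ is not constant.
\item The weight $c$ is bounded, centered and independent of $(w,\eta)$. The law of $(w,\eta)$ charges every set of positive Lebesgue measure.
\end{enumerate}
\end{assumption}

We call such a pair $(\sigma,\mu_0)$ \emph{admissible}. These are the conditions of \cite{RSS} without their requirement that $\E|w|^q<\infty$ for some $q\geq8$ with $q>2/(1-\beta)$. We denote by $\Sigma$ an almost sure bound for $\N{\sigma}_\infty+|c|\N{\sigma'}_\infty$. The upper bounds use the following family.

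\begin{definition}\label{def:sine}
Let either $a>d$ and $b\geq0$, or $a=d$ and $b>1$. A \emph{sine network of type $(a,b)$} is an admissible pair in which $\sigma=\sin$, the variables $w$ and $\eta$ are independent, $\E e^{2i\eta}=0$, and $w$ has the probability density
\[
p(w)=Z^{-1}\langle w\rangle^{-a}\log^{-b}(e+|w|).
\]
\end{definition}

For example, $\eta$ may be the sum of a Gaussian and an independent uniform variable on $[0,2\pi]$. For $d=1$, type $(2,0)$ is the Cauchy distribution. For $a=d$, the $j$-th dyadic frequency shell has mass of order $j^{-b}$, so that $\log|w|$ is as close to uniform as normalization permits.

\subsection{The overparameterized limit without moment assumptions}

For $r\in L^2(U)$ define
\begin{equation}\label{eq:form}
\fa[r]=\E_{\vartheta\sim\mu_0}\big|\ip{r}{\CL(\chi s_\vartheta)}\big|^2\in[0,\infty].
\end{equation}
Lemma~\ref{lem:test} shows that this is a closed, densely defined quadratic form. Let $\CA\geq0$ be its self-adjoint operator. If $\E|w|^4<\infty$, then $\CA$ is of trace class. Under the assumptions of \cite{RSS} it is the operator denoted there by $\CL T_{B_0^*}$. The limiting residuals and NN functions are
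\begin{equation}\label{eq:limit}
r^*_k=P^kh,\qquad g^*_k=\CL^{-1}(h-r_k^*),\qquad
P=\begin{cases}P_\so=\Id-\alpha\CA(\gamma+\CA)^{-1},\\ P_\gd=\Id-\alpha\CA,\end{cases}
\end{equation}
for the second-order methods and gradient descent, respectively.

For the second-order methods we take $\alpha\in(0,2]$, so that $\N{P_\so}\leq1$. The powers of $P_\gd$ are uniformly bounded if and only if $\CA$ is bounded and $\alpha\N{\CA}\leq2$. We assume this whenever we speak of gradient descent.

A single neuron with a very large weight can dominate the initial residual. At finite width we therefore sample from $\mu_0^R=\mu_0(\,\cdot\mid|w|\leq R)$, where $R\geq1$ is always so large that $\pi_R=\mu_0(|w|\leq R)\geq1/2$. Let $\CA_R$ and $P_R$ be the bounded operators obtained from \eqref{eq:form} and \eqref{eq:limit} with $\mu_0^R$ in place of $\mu_0$. Write $r_k^N=h-\CL g^N_{\theta_k}$ and $\rho=\min\{\beta-1/2,1-\beta\}$.

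\begin{theorem}[Convergence to the overparameterized limit]\label{thm:limit}
Let $(\sigma,\mu_0)$ be admissible, let $h\in L^2(U)$, and draw the $\theta_0^i$ independently from $\mu_0^R$. For gradient descent assume $\alpha\N{\CA_R}\leq2$. There is a constant $C$, independent of $N$, $R$, $K\geq1$ and $\delta\in(0,1)$, with the following property. If the right-hand side of \eqref{eq:finite} is at most one, then with probability at least $1-\delta$ the first $K$ steps are well defined and
\begin{equation}\label{eq:finite}
\max_{k\leq K}\N{r_k^N-P_R^kh}\leq C\delta^{-1/2}K^2R^6N^{-\rho}.
\end{equation}
Moreover, $P_R\to P$ strongly as $R\to\infty$. In particular, for $R=N^{\rho/12}$ and every fixed $k$, we have $g^N_{\theta_k}\to g_k^*$ in $\CH^2(U)$ in probability.
\end{theorem}

\subsection{Existence of a spectral gap}

\begin{theorem}[A spectral gap is possible only in dimension one]\label{thm:gap}
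\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $d=1$, every sine network of type $(2,0)$ satisfies $\CA\geq\lambda_*\Id$ for some $\lambda_*>0$. Hence the second-order methods with $\alpha=1$ satisfy
\[
\N{r_k^*}\leq\Big(\frac{\gamma}{\gamma+\lambda_*}\Big)^k\N{h}\qquad\text{for all }h\in L^2(U).
\]
\item If $d=1$, there is also an admissible pair for which $\CA$ is bounded and boundedly invertible. For this pair, gradient descent with $\alpha\N{\CA}<2$ converges geometrically.
\item If $d\geq2$, then $0$ belongs to the spectrum of $\CA$ for every admissible pair.
\end{enumerate}
\end{theorem}

Part (i) has the form of the finite-mode estimate in \cite[Theorem~2.10]{RSS}, but it covers all modes at once.

\subsection{Optimal convergence rates}

For $t>0$, the worst-case residual after $k$ steps is
\[
\CE_t(k)=\sup\big\{\N{P^kh}:\N{h}_{\CH^t(U)}\leq1\big\}.
\]
By A2, $\N{r_k^*}$ is comparable to $\N{g_k^*-u}_{\CH^2(U)}$. Thus $\CE_t(k)$ also measures the error in the solution.

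\begin{theorem}[Upper bounds]\label{thm:upper}
Consider a sine network of type $(a,b)$ and a second-order method with $\alpha=1$ and any fixed $\gamma>0$. Then $\CE_t(k)\leq C\Psi(k)$ for all $k\geq1$ in the following cases:
\begin{enumerate}[label=(\roman*)]
\item $a=2$ (so that $d\leq2$), $t>0$, and $\Psi(k)=\exp(-\cc k^{1/(1+b)})$;
\item $a\geq3$, $0<t\leq a/2-1$, and $\Psi(k)=\big(k^{-1}\log^b(e+k)\big)^{t/(a-2)}$.
\end{enumerate}
If $a\geq4$, then $\CA$ is bounded, and (ii) also holds for gradient descent with $\alpha\N{\CA}\leq1/2$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\geq2$, let $(\sigma,\mu_0)$ be admissible, and let $t,\epsilon>0$. For each of the three methods and all sufficiently large $k$, the following bounds hold.
\begin{enumerate}[label=(\roman*)]
\item We have $\CE_t(k)\geq \exp(-C\sqrt k)$ if $d=2$, and $\CE_t(k)\geq\cc k^{-t/(d-2)}$ if $d\geq3$.
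\item If $\CA$ is bounded, then $\CE_t(k)\geq\cc k^{-t/2-\epsilon}$.
\item If $\sigma',\sigma''\in L^1(\R)$, then $\CE_t(k)\geq\cc k^{-t/(d-1)-\epsilon}$.
\end{enumerate}
\end{theorem}

The entries of Table~\ref{tab:rates} for $d\geq2$ follow by taking $a=d$ and $b$ close to $1$ for the second-order methods, and $a=\max\{d,4\}$ for gradient descent. Part (ii) of Theorem~\ref{thm:lower} always applies to gradient descent. It also applies to the second-order methods whenever $\E|w|^4<\infty$. Their advantage in the table is thus entirely due to their ability to work with an unbounded kernel operator.

\begin{corollary}[Rates at finite width]\label{cor:finite}
In each case of Theorem~\ref{thm:upper} there is $\varsigma>0$ such that the following holds. Let $h\in\CH^t(U)$, $R=N^{\rho/12}$, and let $N$ be sufficiently large. Then, with probability at least $1-N^{-\varsigma}$,
\[
\N{g^N_{\theta_k}-u}_{\CH^2(U)}\leq C\big(\Psi(k)+N^{-\varsigma}\big)\qquad\text{for all }1\leq k\leq N^\varsigma .
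\]
\end{corollary}

In the plane, for any $t>0$ and $b>1$, Newton's method and the Gauss--Newton method therefore reach accuracy $\varepsilon$ in $O(\log^{1+b}(1/\varepsilon))$ steps, with a width polynomial in $1/\varepsilon$. In the worst case, infinite-width gradient descent needs $\varepsilon^{-2/t+o(1)}$ steps or more, whatever the activation and initialization.

\begin{remark}[Robustness of the lower bounds]\label{rem:robust}
Put $\tau=\alpha/\gamma$ for the second-order methods and $\tau=\alpha$ for gradient descent. The constants in Theorem~\ref{thm:lower}(i) depend on the network and the hyperparameters only through an upper bound on $\tau\Sigma^2$. Those in (ii) depend in addition on an upper bound on $\tau\N{\CA}$. Hence gradient descent gains nothing from adapting the initialization, or its truncation level, to $k$, as long as $\alpha\Sigma^2$ stays bounded. For a fixed network, the uniform boundedness principle turns (ii) into a statement about a single source: there is $h\in\CH^t(U)$ with $\limsup_kk^{t/2+\epsilon}\N{r_k^*}=\infty$. Momentum does not close the gap in the plane either, see Remark~\ref{rem:momentum}.
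\end{remark}

\begin{remark}[Scope]
We compare iteration counts for the continuous loss at fixed hyperparameters, and not arithmetic costs. The lower bounds and the planar second-order rate hold for all $t>0$. We do not know the optimal polynomial exponents for $t$ beyond the range of Theorem~\ref{thm:upper}(ii). The exponent $\varsigma$ is not optimized.
\end{remark}

\section{Proof Details for Theorem~\ref{thm:limit}}
\label{sec:proof:limit}

\subsection{The limiting kernel operator}

The following test functions remove both $\CL$ and $\chi$ from the form \eqref{eq:form}. They are also the source of all our lower bounds.

\begin{lemma}\label{lem:test}
For $f\in C_c^\infty(U)$ let $\varphi_f=(\CL^\dagger)^{-1}(f/\chi)$. Then
\begin{align}
\ip{\varphi_f}{\CL(\chi v)}&=\ip fv\qquad\text{for all }v\in\CH^2(U),\label{eq:duality}\\
\fa[\varphi_f]&=\E|\ip f{s_\vartheta}|^2\leq C\Sigma^2\N{f}_{L^1}^2.\label{eq:formtest}
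\end{align}
The form $\fa$, with domain $\{r:\fa[r]<\infty\}$, is closed and densely defined.
\end{lemma}

\begin{proof}
Both $\varphi_f$ and $\chi v$ lie in $\CH^2_{(0)}$, so Green's formula gives \eqref{eq:duality}. Taking for $v$ the components of $s_\vartheta$ gives \eqref{eq:formtest}. The operator $(\CL^\dagger)^{-1}$ is bounded on $L^2(U)$ with dense range, so the $\varphi_f$ are dense. By Fatou's lemma $\fa$ is lower semicontinuous, and hence closed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
Put $\kappa=N^{\beta-1}$ and $\Phi(\vartheta)=\CL(\chi\, c\,\sigma(w\cdot x+\eta))\in L^2(U)$. Then $\CL g^N_\theta=(\kappa N)^{-1}\sum_i\Phi(\theta^i)$. By B1, the map $\Phi$ and its first two derivatives are bounded by some $B=CR^2\geq1$ within distance one of the support of $\mu_0^R$. Moreover, $\CA_R=\E_{\mu_0^R}[D\Phi\,D\Phi^*]$.

\emph{Step 1: Initialization.}
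The $\Phi(\theta_0^i)$ are independent and centered. Apply Chebyshev's inequality in $L^2(U)$ and in the Hilbert--Schmidt class. With probability at least $1-\delta$,
\begin{equation}\label{eq:init}
\N{r_0^N-h}\leq \frac{CB}{\delta^{1/2}N^{\beta-1/2}},\qquad
\Big\|\frac1N\sum_iD\Phi(\theta_0^i)D\Phi(\theta_0^i)^*-\CA_R\Big\|\leq \frac{CB^2}{\delta^{1/2}N^{1/2}}.
\end{equation}
We work on this event. By choosing the constant in \eqref{eq:finite} large, we may assume that $K\kappa B$ is smaller than any given constant.

\emph{Step 2: One training step.}
Let $k<K$, and suppose that $r=r_k^N$ satisfies $\N r\leq\N h+1$ and that $|\theta_k^i-\theta_0^i|\leq C_1k\kappa B$ for all $i$. The constant $C_1$ is fixed below. Write $J_i=D\Phi(\theta_k^i)$. Set $d_i=\gamma\Id-\kappa\ip r{D^2\Phi(\theta_k^i)}$ for Newton's method and $d_i=\gamma\Id$ otherwise. These matrices are symmetric, and $\N{d_i-\gamma\Id}\leq C\kappa B\leq\gamma/2$.

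Multiplied by $N^{2\beta-1}$, the system \eqref{eq:step} becomes
\[
d_iz^i+\frac1N\sum_jJ_i^*J_jz^j=\kappa J_i^*r,\qquad i=1,\dots,N.
\]
It is positive definite and hence uniquely solvable. With $\zeta=r-(\kappa N)^{-1}\sum_jJ_jz^j$ it yields
\[
z^i=\kappa d_i^{-1}J_i^*\zeta,\qquad \zeta=\gamma(\gamma+\widehat\CA)^{-1}r,\qquad\text{where }\ \widehat\CA=\frac\gamma N\sum_iJ_id_i^{-1}J_i^*\geq0 .
\]
For gradient descent, $z^i=\kappa J_i^*r$. In all cases $\alpha|z^i|\leq C_1\kappa B$ with $C_1=\alpha\max\{1,2/\gamma\}(\N h+1)$. This propagates the bound on the parameters.

Let $\widehat P$ be defined by \eqref{eq:limit} with $\widehat\CA$ in place of $\CA$. Taylor's formula gives
\[
\N{r^N_{k+1}-\widehat Pr}\leq\kappa^{-1}B(C_1\kappa B)^2\leq C\kappa B^3 .
\]
By the resolvent identity, \eqref{eq:init}, and the bounds on $d_i$ and $\theta_k^i$,
\[
\N{\widehat P-P_R}\leq C\N{\widehat\CA-\CA_R}\leq C\big(\delta^{-1/2}B^2N^{-1/2}+K\kappa B^3\big).
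\]

\emph{Step 3: Accumulation of errors.}
Since $\N{P_R}\leq1$, each step increases $\N{r_k^N-P_R^kh}$ by at most $C\delta^{-1/2}KB^3N^{-\rho}$. Together with \eqref{eq:init}, this gives the bound \eqref{eq:finite} up to step $k+1$. That bound is at most one, so $\N{r^N_{k+1}}\leq\N h+1$ and the induction closes.

\emph{Step 4: Removal of the truncation.}
The forms of $\pi_R\CA_R$ increase to $\fa$. An increasing family of nonnegative closed forms with a densely defined limit converges in the strong resolvent sense \cite{simon}. Since $\pi_R\to1$, it follows that $(\gamma+\CA_R)^{-1}\to(\gamma+\CA)^{-1}$ strongly. If $\CA$ is bounded, then also $\CA_R\to\CA$ strongly. Thus $P_R\to P$ strongly. The last assertion follows from \eqref{eq:finite} and A2.
\end{proof}

\section{Proof Details for Theorem~\ref{thm:upper} and Corollary~\ref{cor:finite}}
\label{sec:proof:upper}

In this section the network is a sine network of type $(a,b)$. We regard $p$ also as a Fourier multiplier, and we write $\Gamma$ for the multiplier with symbol $\log^{b/2}(e+|\xi|)$.

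\subsection{Fourier representation and division by the boundary factor}

Put $\chi_0=\chi$ and $\chi_\nu=x_\nu\chi$ for $\nu=1,\dots,d$. Define
\[
M_\nu:\CH^2\to L^2(\R^d),\qquad M_\nu v=\one_U\CL(\chi_\nu v),
\]
and abbreviate $M=M_0$. For $r\in L^2(\R^d)$, the distribution $M_\nu^*r\in\CH^{-2}$ is supported in $\overline U$ and depends only on $\one_Ur$.

\begin{lemma}\label{lem:fourier}
There are constants $m_0>0$ and $m_1,\dots,m_d\geq0$ such that, for $r\in L^2(U)$ and $r'\in L^2(\R^d)$,
\begin{equation}\label{eq:fourier}
\pi_R\ip{\CA_Rr}{r'}=\sum_{\nu=0}^dm_\nu\ip{\Pi_Rp^{1/2}M_\nu^*r}{\Pi_Rp^{1/2}M_\nu^*r'}.
\end{equation}
Consequently, for $v\in L^2(\R^d)$,
\begin{equation}\label{eq:source}
|\ip r{M\Pi_Rv}|\leq C\N{\CA_R^{1/2}r}\,\N{p^{-1/2}v}.
\end{equation}
If $a\geq4$, then $\CA$ is bounded.
\end{lemma}

\begin{proof}
Let $F$ be a real, compactly supported distribution with unitary Fourier transform $\widehat F$. Since $\E e^{2i\eta}=0$, the pairings of $F$ with $\sin(w\cdot x+\eta)$ and with $\cos(w\cdot x+\eta)$ both have mean square $\frac12(2\pi)^d|\widehat F(w)|^2$ with respect to $\eta$. Apply this to $F=M_\nu^*r$, integrate over $|w|\leq R$, and polarize. This gives \eqref{eq:fourier} with $m_0=\frac12(2\pi)^d(1+\E c^2)$ and $m_\nu=\frac12(2\pi)^d\E c^2$ for $\nu\geq1$. The Cauchy--Schwarz inequality gives \eqref{eq:source}. If $a\geq4$, then $\N{p^{1/2}M_\nu^*r}\leq C\N{M_\nu^*r}_{\CH^{-2}}\leq C\N r$.
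\end{proof}

\begin{lemma}[A right inverse of $M$]\label{lem:V}
There is a linear operator $V$, bounded from $\CH^s$ to $\CH^{s+1}$ for every $s\geq0$, such that $MVf=\one_Uf$ for $f\in\CH^1$. Uniformly in $t\in[0,1]$, it satisfies
\begin{equation}\label{eq:Vlog}
\N{\Gamma\Lambda^{1+t}Vf}\leq C\N{\Gamma\Lambda^tf}.
\end{equation}
\end{lemma}

\begin{proof}
Let $n\geq0$ be an integer and $v\in\CH^{n+2}(U)\cap\CH^1_0(U)$. Near a boundary point choose smooth coordinates in which $\chi=x_d$. Then
\[
\frac{v(x',x_d)}{x_d}=\int_0^1\partial_dv(x',sx_d)\,ds .
\]
Minkowski's inequality, the integrability of $s^{-1/2}$ on $(0,1)$, and a partition of unity give $\N{v/\chi}_{\CH^{n+1}(U)}\leq C\N{v}_{\CH^{n+2}(U)}$. Define $Vf$ as the Stein extension to $\R^d$ of $\chi^{-1}\CL^{-1}(f|_U)$. Then $MVf=\one_Uf$ for $f\in\CH^1$. Elliptic regularity gives the mapping property for integer $s$. Interpolation gives it for all $s\geq0$, with locally uniform constants.

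It remains to prove \eqref{eq:Vlog} for $b>0$. The operator $W=\Lambda^{1+t}V\Lambda^{-t}$ is bounded on $L^2$ and on $\CH^1$, uniformly in $t\in[0,1]$. Splitting $f$ at frequency $2^j$ shows that
\[
\N{(\Id-\Pi_{4^j})Wf}\leq C\N{(\Id-\Pi_{2^j})f}+C2^{-j}\N f .
\]
For $q\in\{2,4\}$, the quantity $\N{\Gamma f}^2$ is comparable to $\N f^2+\sum_{j\geq1}j^{b-1}\N{(\Id-\Pi_{q^j})f}^2$. Hence $\N{\Gamma Wf}\leq C\N{\Gamma f}$, which is \eqref{eq:Vlog}.
\end{proof}

\subsection{Dissipation in a negative Sobolev norm}

The operator $M$ has order two, but its right inverse gains only one derivative. The next lemma shows that this is enough to absorb the effect of conjugating $M$ by a small power of $\Lambda$.

\begin{lemma}[Commutator estimate]\label{lem:commutator}
For $0\leq t\leq1/12$, let $E_\nu=\Lambda^{-t}M_\nu\Lambda^t-\Lambda^tM_\nu\Lambda^{-t}$. With $C$ independent of $t$,
\[
\N{\Delta_jE_\nu\Delta_l}\leq Ct\,2^l\,2^{-|j-l|/6}\qquad\text{for all }j,l\geq0 .
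\]
\end{lemma}

\begin{proof}
Write $M_\nu=\sum_{|\mu|\leq2}q_\mu\partial^\mu$. Each coefficient is the product of $\one_U$ with a smooth function. Multiplication by such a function $q$ is bounded on $\CH^s$ for $|s|<1/2$ \cite{strichartz}. Taking $s=\pm1/3$ gives
\begin{equation}\label{eq:block0}
\N{\Delta_jq\Delta_l}\leq C2^{-|j-l|/3}.
\end{equation}

Let now $q=q_\mu$ with $|\mu|=2$. This coefficient contains the factor $\chi$. It is therefore Lipschitz on $\R^d$, and the components of $\nabla q$ satisfy \eqref{eq:block0}. For $j\geq l+2$, the identity $\nabla\Delta_jq\Delta_l=\Delta_j(\nabla q)\Delta_l+\Delta_jq\Delta_l\nabla$ gives
\[
(2^{j-1}-2^l)\N{\Delta_jq\Delta_l}\leq C2^{-|j-l|/3}.
\]
Taking adjoints covers $l\geq j+2$. Hence
\begin{equation}\label{eq:block1}
\N{\Delta_jq\Delta_l}\leq C2^{-l}2^{-|j-l|/3}\qquad\text{if }|j-l|\geq2 .
\end{equation}

If $|j-l|\leq1$, multiply the symbol $\log\langle\xi\rangle-j\log2$ by a smooth dyadic cutoff that equals one on both frequency shells. The cutoff is supported in an annulus if $j\geq2$, and in a fixed ball otherwise. After rescaling by $2^j$, these symbols form a bounded subset of $C_c^\infty$. Their convolution kernels $K_j$ therefore satisfy $\int|x||K_j(x)|\,dx\leq C2^{-j}$. The commutator of this convolution with $q$ has the kernel $K_j(x-y)(q(y)-q(x))$. By Young's inequality,
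\begin{equation}\label{eq:block2}
\N{\Delta_j[\log\Lambda,q]\Delta_l}\leq C2^{-l}\qquad\text{if }|j-l|\leq1 .
\end{equation}

For any bounded $q$, subtracting $j\log 2$ from $\log\Lambda$ shows that $\N{\Delta_j[\log\Lambda,q]\Delta_l}\leq C(1+|j-l|)\N{\Delta_jq\Delta_l}$. Use \eqref{eq:block0} for $|\mu|\leq1$ and \eqref{eq:block1}--\eqref{eq:block2} for $|\mu|=2$. Since $\N{\partial^\mu\Delta_l}\leq2^{l|\mu|}$, we obtain
\[
\N{\Delta_j[\log\Lambda,M_\nu]\Delta_l}\leq C2^l2^{-|j-l|/4}.
\]
Finally,
\[
\Delta_jE_\nu\Delta_l=-\int_{-t}^t\Lambda^z\Delta_j[\log\Lambda,M_\nu]\Delta_l\Lambda^{-z}\,dz,
\]
and the conjugation by $\Lambda^z$ costs at most a factor $C2^{|j-l|/12}$.
\end{proof}

\begin{lemma}[Dissipation]\label{lem:dissipation}
Let $a=2$. There is $t_0>0$ such that, for $0<t\leq t_0$ and $r\in L^2(U)$,
\[
\ip{\CA_Rr}{\Lambda^{-2t}r}\geq\cc\N{\Gamma^{-1}\Lambda^{-t}r}^2-CR^{-2t/3}\N r^2 .
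\]
\end{lemma}

\begin{proof}
Here $p^{1/2}=Z^{-1/2}\Gamma^{-1}\Lambda^{-1}$. Let $t\leq1/12$ and set
\[
y=\Lambda^{-t}r,\qquad Y=\N{\Gamma^{-1}y},\qquad X^2=\sum_\nu m_\nu\N{\Pi_Rp^{1/2}\Lambda^{-t}M_\nu^*r}^2 .
\]
All constants in this proof are independent of $t$.

\emph{Step 1: $X$ controls $Y$.}
Let $Q=R^{1/3}$ and $f=\Pi_Q\Gamma^{-1}\Lambda^{-t}f_0$ with $\N{f_0}=1$. By Lemma~\ref{lem:V}, the function $v=Vf$ satisfies $\N{p^{-1/2}\Lambda^tv}\leq C$ and $\N v_{\CH^3}\leq CQ^2$. As $r$ vanishes outside $U$,
\[
\ip rf=\ip{M^*r}{\Pi_Rv}+\ip r{M(\Id-\Pi_R)v}\leq CX+CQ^2R^{-1}\N r .
\]
The supremum of the left-hand side over $f_0$ is $\N{\Pi_Q\Gamma^{-1}y}$. Also $\N{(\Id-\Pi_Q)\Gamma^{-1}y}\leq Q^{-t}\N r$. Therefore
\begin{equation}\label{eq:XY}
Y^2\leq C_2\big(X^2+R^{-2t/3}\N r^2\big).
\end{equation}

\emph{Step 2: The conjugation error.}
Lemma~\ref{lem:commutator} and the inequality $1+j\leq(1+l)(1+|j-l|)$ give
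\[
\N{\Delta_lp^{1/2}E_\nu^*y}\leq Ct\sum_j(1+|j-l|)^{b/2}2^{-|j-l|/6}\N{\Delta_j\Gamma^{-1}y}.
\]
By Young's inequality for sequences, $\N{p^{1/2}E_\nu^*y}\leq CtY$.

\emph{Step 3: Conclusion.}
By the definition of $E_\nu$, we have $\Lambda^tM_\nu^*\Lambda^{-2t}r=\Lambda^{-t}M_\nu^*r+E_\nu^*y$. Apply \eqref{eq:fourier} with $r'=\Lambda^{-2t}r$, and insert $\Lambda^{-t}$ into the first factor of each pairing and $\Lambda^t$ into the second. Step~2 yields
\[
\pi_R\ip{\CA_Rr}{\Lambda^{-2t}r}\geq X^2-C_3tXY\geq\tfrac12X^2-\tfrac12C_3^2t^2Y^2 .
\]
Choose $t_0\leq1/12$ with $C_3^2t_0^2\leq1/(2C_2)$, and use \eqref{eq:XY} and $1/2\leq\pi_R\leq1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:finite}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that, for some $t'\in(0,1]$ and all $k\geq1$,
\begin{equation}\label{eq:truncatedrate}
\N{P_R^kh}\leq C\big(\Psi(k)+k^2R^{-t'}\big)\N h_{\CH^t(U)} .
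\end{equation}
The theorem follows by letting $R\to\infty$. Let $\N h_{\CH^t(U)}\leq1$, and let $\bar h$ be an extension of $h$ with $\N{\bar h}_{\CH^t}\leq C$.

\emph{Case (i).}
We may assume $t\leq t_0$. Take $r_0\in L^2(U)$ with $\N{r_0}=1$, and put $r_k=P_R^kr_0$ and $y_k=\N{\Lambda^{-t}r_k}^2$. Then $\N{r_k}\leq1$. Since $\alpha=1$, we have $r_k=r_{k+1}+\gamma^{-1}\CA_Rr_{k+1}$. Expanding the square and applying Lemma~\ref{lem:dissipation} gives
\[
y_k\geq y_{k+1}+\cc\N{\Gamma^{-1}\Lambda^{-t}r_{k+1}}^2-CR^{-2t/3}.
\]
For any $Q\geq1$, the frequencies above $Q$ contribute at most $Q^{-2t}$ to $y_{k+1}$. Thus $\N{\Gamma^{-1}\Lambda^{-t}r_{k+1}}^2\geq\log^{-b}(e+Q)\,(y_{k+1}-Q^{-2t})$, and
\[
\big(1+\cc\log^{-b}(e+Q)\big)(y_{k+1}-Q^{-2t})\leq y_k-Q^{-2t}+CR^{-2t/3}.
\]
Iterating with fixed $Q$, we get
\[
y_k\leq Q^{-2t}+\exp\big(-\cc k\log^{-b}(e+Q)\big)+CkR^{-2t/3}.
\]
Now choose $\log Q=k^{1/(1+b)}$. As $P_R$ is self-adjoint, $|\ip{P_R^kh}{r_0}|=|\ip{\bar h}{r_k}|\leq Cy_k^{1/2}$. This proves \eqref{eq:truncatedrate} with $t'=t/3$.

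\emph{Case (ii).}
For $Q\geq1$ let $v=V\Pi_Q\bar h$. By Lemma~\ref{lem:V}, $\N v_{\CH^3}\leq CQ^2$, and $\N v_{\CH^{s+1}}\leq CQ^{s-t}$ for each fixed $s\geq t$. The first bound gives
\[
\N{h-M\Pi_Rv}\leq CQ^{-t}+CQ^2R^{-1}.
\]
We have $1/p(\xi)\leq C\log^b(e+Q)\big(\langle\xi\rangle^a+Q^{-1}\langle\xi\rangle^{a+1}\big)$. Since $t\leq a/2-1$, the second bound gives
\[
\N{p^{-1/2}v}^2\leq CQ^{a-2-2t}\log^b(e+Q).
\]

Next, $\lambda(1+\lambda/\gamma)^{-2k}\leq\gamma/(2k)$ for $\lambda\geq0$, and $\lambda(1-\alpha\lambda)^{2k}\leq1/(2\alpha k)$ for $0\leq\alpha\lambda\leq1$. For gradient descent, $\alpha\N{\CA_R}\leq2\alpha\N\CA\leq1$. So $\N{\CA_R^{1/2}P_R^k}\leq Ck^{-1/2}$ for all methods under consideration. By \eqref{eq:source} and duality, $\N{P_R^kM\Pi_Rv}\leq Ck^{-1/2}\N{p^{-1/2}v}$. Altogether,
\[
\N{P_R^kh}\leq CQ^{-t}\Big(1+\big(k^{-1}Q^{a-2}\log^b(e+Q)\big)^{1/2}\Big)+CQ^2R^{-1}.
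\]
For large $k$, choose $Q^{a-2}=k\log^{-b}(e+k)$. Then $1\leq Q\leq k$, and \eqref{eq:truncatedrate} holds with $t'=1$. For the remaining $k$ it follows from $\N{P_R}\leq1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Take $\varsigma=\rho t'/36$, $K=\lfloor N^\varsigma\rfloor$ and $\delta=N^{-\varsigma}$. Then $K^2R^{-t'}\leq N^{-\varsigma}$, and the right-hand side of \eqref{eq:finite} is at most $CN^{5\varsigma/2-\rho/2}\leq CN^{-\varsigma}$. Combine \eqref{eq:finite}, \eqref{eq:truncatedrate} and A2.
\end{proof}

\section{Proof Details for Theorem~\ref{thm:lower}}
\label{sec:proof:lower}

In this section $d\geq2$, the pair $(\sigma,\mu_0)$ is any admissible pair, and $\tau$ is as in Remark~\ref{rem:robust}. The frequency scale $Q$ is always sufficiently large.

\subsection{Slowly decaying boundary layers}

\begin{lemma}\label{lem:rayleigh}
Let $0\neq\varphi\in\CH^t(U)$ satisfy $\tau\fa[\varphi]\leq\lambda\N\varphi^2$ with $0<\lambda\leq1/4$. Then
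\[
\CE_t(k)\geq2^{-1/2}e^{-4k\lambda}\,\N\varphi/\N\varphi_{\CH^t(U)} .
\]
\end{lemma}

\begin{proof}
By Markov's inequality, at least half of the spectral measure of $\varphi$ with respect to $\tau\CA$ lies in $[0,2\lambda]$. On the corresponding spectral subspace, $P\geq1-2\lambda\geq e^{-4\lambda}$.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $x_*\in U$ have distance $\ell\in[Q^{-1},1]$ from $\partial U$. Let $f\in C_c^\infty(B(x_*,\ell/2))$ satisfy $\N f\geq\cc Q^{d/2}$ and $\N f_{\CH^n}\leq C_nQ^{d/2+n}$ for all integers $n\geq0$. Then
\[
\N{\varphi_f}\geq\cc\,\ell^{-1}Q^{d/2-2}\qquad\text{and}\qquad\N{\varphi_f}_{\CH^t(U)}\leq CQ^t\N{\varphi_f}.
\]
\end{lemma}

\begin{proof}
On the support of $f$, the function $\chi$ is comparable to $\ell$. Hence
\[
\N{\CL(\chi f)}\leq C(\ell Q^2+Q)Q^{d/2}\leq C\ell Q^{d/2+2}.
\]
Taking $v=f$ in \eqref{eq:duality} gives the first claim. On the same set, the derivatives of $1/\chi$ of order $j$ are bounded by $C\ell^{-1-j}\leq C\ell^{-1}Q^j$. For an integer $n\geq\max\{2,t\}$, elliptic regularity gives
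\[
\N{\varphi_f}_{\CH^n(U)}\leq C\N{f/\chi}_{\CH^{n-2}}\leq C\ell^{-1}Q^{d/2+n-2}\leq CQ^n\N{\varphi_f}.
\]
The second claim follows by interpolation between $L^2(U)$ and $\CH^n(U)$.
\end{proof}

Fix $x_0\in\partial U$, with inward unit normal $\bn$ and a unit tangent vector $\be$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take $\ell=Q^{-1}$, $x_*=x_0+\ell\bn$ and $f(x)=Q^df_0(Q(x-x_*))$, where $f_0\in C_c^\infty(B(0,1/2))$ is nonnegative with integral one. By \eqref{eq:formtest}, $\fa[\varphi_f]\leq C\Sigma^2$. By Lemma~\ref{lem:layer}, $\N{\varphi_f}^2\geq\cc Q^{d-2}$.

For $d=2$ we improve the last bound by testing with $v(x)=-\log(|x-x_0|^2+\ell^2)$. On the support of $f$ we have $v\geq\log Q$. Since $\chi(x)\leq C|x-x_0|$ in $U$, we also have $|\CL(\chi v)|\leq C(|x-x_0|+\ell)^{-1}$, so that $\N{\CL(\chi v)}^2\leq C\log Q$. Now \eqref{eq:duality} gives $\N{\varphi_f}^2\geq\cc\log Q$. In summary,
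\begin{equation}\label{eq:rayleigh}
\frac{\fa[\varphi_f]}{\N{\varphi_f}^2}\leq C\Sigma^2\begin{cases}1/\log Q,&d=2,\\ Q^{2-d},&d\geq3.\end{cases}
\end{equation}
Apply Lemmas~\ref{lem:rayleigh} and~\ref{lem:layer} with $Q=e^{\sqrt k}$ if $d=2$, and with $Q=k^{1/(d-2)}$ if $d\geq3$.
\end{proof}

\subsection{Tangential wave packets}

So far we have used only that $s_\vartheta$ is bounded. For parts (ii) and (iii) we use that
\[
F^0_\vartheta(x)=\sigma(w\cdot x+\eta)\qquad\text{and}\qquad F^1_\vartheta(x)=c\sigma'(w\cdot x+\eta)
\]
are ridge functions. Fix a real Schwartz function $\psi^0\neq0$ whose Fourier transform is supported in $B(\be,1/2)\cup B(-\be,1/2)$. The functions $\psi^\nu(y)=y_\nu\psi^0(y)$, $\nu=1,\dots,d$, have the same property. Set
\[
\psi^\nu_x(y)=Q^d\psi^\nu(Q(y-x)),\qquad G^{\nu,i}_\vartheta(x)=\int_{\R^d}\psi^\nu_xF^i_\vartheta\,dy,\qquad\CG(x)=\sum_{\nu=0}^d\sum_{i=0}^1\E|G^{\nu,i}_\vartheta(x)|^2 .
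\]

Let $F=F^i_\vartheta$ and $G=G^{\nu,i}_\vartheta$. Write $F(x)=F_1(\omega\cdot x)$ with a unit vector $\omega$. Then $G(x)=G_1(\omega\cdot x)$, where
\begin{equation}\label{eq:G1}
G_1(s)=\int_{\R^d}\psi^\nu(y)F_1(s+\omega\cdot y/Q)\,dy,\qquad\N{G_1^{(n)}}_\infty\leq C_n\Sigma Q^n .
\end{equation}
The derivative bound follows by differentiating $\psi_x^\nu$ with respect to $x$. The Fourier transform of $F$ is supported on the line $\R\omega$. So $G$ vanishes identically unless this line meets $B(\be,1/2)$, in which case
\begin{equation}\label{eq:direction}
|\omega\cdot\be|\geq\sqrt3/2\qquad\text{and}\qquad|\omega\cdot\bn|\leq1/2 .
\end{equation}

From now on $\epsilon\in(0,1/4)$ is fixed and $\ell=Q^{\epsilon-1}$.

\begin{lemma}\label{lem:packet}
For each $x_*\in U$ at distance $\ell$ from $\partial U$, there is $\varphi\neq0$ with $\N\varphi_{\CH^t(U)}\leq CQ^t\N\varphi$ and
\[
\fa[\varphi]\leq CQ^{2-d+2\epsilon}\big(\CG(x_*)+\Sigma^2Q^{-2}\big)\N\varphi^2 .
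\]
\end{lemma}

\begin{proof}
Let $\varpi\in C_c^\infty(B(0,1/2))$ equal one near the origin. Put $f(y)=\varpi((y-x_*)/\ell)\psi^0_{x_*}(y)$ and $\varphi=\varphi_f$. Lemma~\ref{lem:layer} gives the Sobolev bound and $\N\varphi^2\geq\cc Q^{d-2-2\epsilon}$.

Since $\ell Q=Q^\epsilon$, the integral $\int(1+|y|)|f-\psi^0_{x_*}|\,dy$ decays faster than every power of $Q$. The components of $s_\vartheta$ are $F^0_\vartheta$, $F^1_\vartheta$ and $y_\nu F^1_\vartheta$, and $y_\nu\psi^0_{x_*}=(x_*)_\nu\psi^0_{x_*}+Q^{-1}\psi^\nu_{x_*}$. The identity in \eqref{eq:formtest} therefore gives $\fa[\varphi]\leq C(\CG(x_*)+\Sigma^2Q^{-2})$.
\end{proof}

The next lemma carries the boundedness of $\CA$ from the interior, where $\chi$ is bounded below, to the boundary.

\begin{lemma}[From the interior to the boundary]\label{lem:ridge}
If $\CA$ is bounded, then $\CG(x)\leq C(\N\CA+\Sigma^2)Q^{d-4+\epsilon}$ for all $x$ in a fixed neighborhood of $x_0$.
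\end{lemma}

\begin{proof}
For $|z|\leq1$ put $\bn_z=\bn+z\be$. Since $\partial U$ is smooth, there are $s_0>0$ and a compact set $U_0\subset U$ such that $x+s\bn_z\in U_0$ for all $s\in[s_0,2s_0]$, all $|z|\leq1$, and all $x$ near $x_0$. Fix $\varpi_0\in C_c^\infty(U)$ equal to one near $U_0$.

\emph{Step 1: An interior estimate.}
For a real Schwartz function $f$, Green's formula and A2 give
\[
\N{\varphi_{\varpi_0f}}=\sup_{0\neq v\in\CH^2_{(0)}}\frac{\ip f{\varpi_0v/\chi}}{\N{\CL v}}\leq C\N f_{\CH^{-2}} .
\]
Both $F^0_\vartheta$ and $F^1_\vartheta$ are components of $s_\vartheta$. By \eqref{eq:formtest},
\begin{equation}\label{eq:interior}
\E\Big|\int_{\R^d}fF^i_\vartheta\,dy\Big|^2\leq C\N\CA\N f_{\CH^{-2}}^2+2\Sigma^2\N{(1-\varpi_0)f}_{L^1}^2 .
\end{equation}

\emph{Step 2: Averages along interior segments.}
Fix an integer $n\geq1/\epsilon$. Choose a real $\Theta\in C_c^\infty(s_0,2s_0)$ with $\int\Theta\,ds=1$ and $\int s^j\Theta\,ds=0$ for $1\leq j<n$. This is possible because the monomials are linearly independent on the interval. Define
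\[
f_z=\int\Theta(s)\,\psi^\nu_{x+s\bn_z}\,ds .
\]
Then $|\widehat{f_z}(\xi)|\leq C|\widehat{\psi^\nu}(\xi/Q)||\widehat\Theta(\xi\cdot\bn_z)|$, and this vanishes unless $Q/2\leq|\xi|\leq2Q$. Hence
\[
\N{f_z}_{\CH^{-2}}^2\leq CQ^{-4}\int_{|\xi|\leq2Q}|\widehat\Theta(\xi\cdot\bn_z)|^2d\xi\leq CQ^{d-5}.
\]
Moreover, $\N{(1-\varpi_0)f_z}_{L^1}$ decays faster than every power of $Q$. By \eqref{eq:interior}, uniformly in $|z|\leq1$,
\begin{equation}\label{eq:segment}
\E\Big|\int\Theta(s)G^{\nu,i}_\vartheta(x+s\bn_z)\,ds\Big|^2\leq C(\N\CA+\Sigma^2)Q^{d-5}.
\end{equation}

\emph{Step 3: Extrapolation to $x$.}
Let $\mathcal Z\subset[-1,1]$ be a deterministic $Q^{-1-\epsilon}$-net with at most $CQ^{1+\epsilon}$ points. Consider a neuron for which $G=G^{\nu,i}_\vartheta$ does not vanish identically. By \eqref{eq:direction}, the affine function $z\mapsto\omega\cdot\bn_z$ has a zero in $[-1,1]$. Hence some $z\in\mathcal Z$ satisfies $|\omega\cdot\bn_z|\leq Q^{-1-\epsilon}$.

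For this $z$, \eqref{eq:G1} bounds the $n$-th derivative of $s\mapsto G(x+s\bn_z)$ by $C\Sigma Q^{-\epsilon n}\leq C\Sigma Q^{-1}$. Taylor's formula at $s=0$ and the moment conditions on $\Theta$ give
\[
\Big|G(x)-\int\Theta(s)G(x+s\bn_z)\,ds\Big|\leq C\Sigma Q^{-1}.
\]
Consequently, for every neuron,
\[
|G(x)|^2\leq2\sum_{z\in\mathcal Z}\Big|\int\Theta(s)G(x+s\bn_z)\,ds\Big|^2+C\Sigma^2Q^{-2}.
\]
Take expectations, and use \eqref{eq:segment} and $d\geq2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(ii) and (iii)}

\begin{proof}
\emph{Part (ii).}
Lemmas~\ref{lem:packet} and~\ref{lem:ridge}, with $x_*=x_0+\ell\bn$, give a function $\varphi$ with
\begin{equation}\label{eq:slow}
\N\varphi_{\CH^t(U)}\leq CQ^t\N\varphi,\qquad\fa[\varphi]\leq C(\N\CA+\Sigma^2)Q^{-2+3\epsilon}\N\varphi^2 .
\end{equation}
Choose $Q^{2-3\epsilon}=k$. Lemma~\ref{lem:rayleigh} gives $\CE_t(k)\geq\cc k^{-t/(2-3\epsilon)}$. As $\epsilon$ is arbitrarily small, this proves (ii).

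\emph{Part (iii).}
The total variation of each profile $F_1$ is at most $\N{\sigma'}_{L^1}+|c|\N{\sigma''}_{L^1}\leq C$, independently of $w$ and $\eta$. Since $\int\psi^\nu=0$, we may subtract $F_1(s)$ inside the integral in \eqref{eq:G1}. This gives $\N{G_1}_{L^1(\R)}\leq C/Q$. As $G_1$ is bounded, also $\N{G_1}_{L^2(\R)}^2\leq C/Q$.

Take a smooth curve in $\partial U$ that passes through $x_0$ with velocity $\be$ at $s=0$. Move each of its points by $\ell$ along the inward normal, and call the resulting curve $x_\ell(s)$. For some fixed $s_1>0$ and all small $\ell$, we have $|x_\ell'(s)-\be|\leq1/4$ on $[-s_1,s_1]$. If $G\not\equiv0$, then \eqref{eq:direction} gives $|\omega\cdot x_\ell'(s)|\geq1/2$. A change of variables yields $\int_{-s_1}^{s_1}|G(x_\ell(s))|^2ds\leq C/Q$ for every neuron.

After taking expectations, we find a point $x_*=x_\ell(s)$ with $\CG(x_*)\leq C/Q$. Lemma~\ref{lem:packet} then provides $\varphi$ with $\fa[\varphi]\leq CQ^{1-d+2\epsilon}\N\varphi^2$. Choose $Q^{d-1-2\epsilon}=k$ and conclude as in (ii).
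\end{proof}

\begin{remark}[Momentum]\label{rem:momentum}
Let $\CA$ be bounded. Consider a first-order method with residuals $\mathsf p_k(\CA)h$, where $\mathsf p_k$ is a polynomial of degree at most $k$ that does not depend on $h$, with $\mathsf p_k(0)=1$ and $|\mathsf p_k|\leq C$ on $[0,\N\CA]$. This covers stable heavy-ball and Nesterov iterations. Markov's inequality for polynomials gives $\mathsf p_k\geq1/2$ on $[0,\cc k^{-2}]$. Use \eqref{eq:slow} with $Q^{2-3\epsilon}$ equal to a large multiple of $k^2$, and argue as in Lemma~\ref{lem:rayleigh}. For every $\epsilon>0$, the worst-case residual is then at least $\cc k^{-t-\epsilon}$, which is still polynomial.
\end{remark}

\section{Proof Details for Theorem~\ref{thm:gap}}
\label{sec:proof:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(i) and (iii)]
For type $(2,0)$ we have $\N{p^{-1/2}v}\leq C\N v_{\CH^1}$. Let $r$ be in the domain of $\fa$, and let $f\in C_c^\infty(U)$. Apply \eqref{eq:source} to $v=Vf\in\CH^2$ and let $R\to\infty$. By Lemma~\ref{lem:V},
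\[
|\ip rf|\leq C\fa[r]^{1/2}\N{Vf}_{\CH^1}\leq C\fa[r]^{1/2}\N f .
\]
Thus $\N r^2\leq C\fa[r]$, and (i) follows from the spectral theorem. Part (iii) follows from \eqref{eq:rayleigh} as $Q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(ii)]
Take $c=0$, and let $\sigma$ be a compactly supported Daubechies scaling function of class $C^4$. We use three standard facts from \cite{daubechies}. The integer translates of $\sigma$ reproduce affine functions. The associated wavelet is a finite combination of the functions $\sigma(2\cdot-m)$. Finally, the coefficients of $v\in\CH^2(\R)$ in the orthonormal wavelet basis, multiplied by $2^{2j}$ at level $j\geq0$, have $\ell^2$ norm at most $C\N v_{\CH^2}$.

\emph{Step 1: A reference interval.}
Fix a large $j_0$. Consider the pairs $(j,m)$ with $j\geq j_0$ for which $\sigma(2^j\cdot-m)$ is supported in $[-1,2]$. For a sequence $z\in\ell^2$ indexed by these pairs, put
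\[
S_0z=\sum_jv_j,\qquad v_j=2^{-3j/2}\sum_mz_{jm}\,\sigma(2^j\cdot-m).
\]
Let $z_j=(z_{jm})_m$. Then $\N{v_j}_{\CH^n}\leq C2^{(n-2)j}|z_j|$ for $n\leq3$. For $l\leq j$ it follows that
\[
|\ip{v_j}{v_l}_{\CH^2}|\leq\N{v_j}_{\CH^1}\N{v_l}_{\CH^3}\leq C2^{l-j}|z_j||z_l| .
\]
So $S_0:\ell^2\to\CH^2(\R)$ is bounded. Conversely, let $v\in\CH^2(\R)$ be supported in $[0,1]$. Expand $v$ in the wavelet basis with coarsest level $j_0$, and express each wavelet through scaling functions of the next level. For $j_0$ large this gives $v=S_0z$ with $|z|\leq C\N v_{\CH^2}$.

\emph{Step 2: A Whitney decomposition.}
Cover $U$ by intervals $I$ whose concentric triples lie in $U$, have bounded overlap, and have distance comparable to $|I|$ from $\partial U$. Choose the cover so that it carries a subordinate partition of unity with $|\varpi_I^{(n)}|\leq C_n|I|^{-n}$. Let $y_I$ be the increasing affine map of $I$ onto $[0,1]$, and define
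\[
S\big((z_I)_I\big)=\sum_I|I|^{1/2}\,\chi\cdot(S_0z_I)\circ y_I .
\]
On the triple of $I$, the function $\chi$ is comparable to $|I|$. By scaling, the $I$-th summand has $\CH^2$ norm at most $C|z_I|$. Bounded overlap shows that $S$ maps $\ell^2$ boundedly into $\CH^2_0(U)$, the closure of $C_c^\infty(U)$ in $\CH^2(U)$.

The map $S$ is onto this space. Indeed, for $v\in\CH_0^2(U)$, the functions $v_I=|I|^{-1/2}(\varpi_Iv/\chi)\circ y_I^{-1}$ are supported in $[0,1]$. Scaling and Hardy's inequality give
\[
\sum_I\N{v_I}_{\CH^2}^2\leq C\sum_{n=0}^2\int_U\chi^{2n-4}|v^{(n)}|^2dx\leq C\N v_{\CH^2(U)}^2 ,
\]
and Step~1 applies to each $v_I$.

\emph{Step 3: The initialization.}
Let $\mu_1$ assign to the neuron $\sigma(2^jy_I(x)-m)$ a probability proportional to $|I|2^{-3j}$. The total mass is finite, because $\sum_I|I|<\infty$ and there are $O(2^j)$ values of $m$ at level $j$. Since $c=0$, the kernel operator $\CA_1$ of $\mu_1$ is a positive multiple of $(\CL S)(\CL S)^*$. The range of $\CL S$ is $\CL\CH^2_0(U)$, which is closed and has codimension two. So $\CA_1$ is a bounded Fredholm operator whose null space is the orthogonal complement of $\CL\CH^2_0(U)$.

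Let $\mu_2$ be the law with $c=0$ and standard Gaussian $(w,\eta)$. Its kernel operator $\CA_2$ is compact. The law $\mu_0=(\mu_1+\mu_2)/2$ is admissible, and $\CA=(\CA_1+\CA_2)/2$ is bounded, self-adjoint and Fredholm. It remains to show that $\CA$ is injective.

Suppose that $\CA r=0$. Then $\CA_1r=\CA_2r=0$. By continuity in $(w,\eta)$, the second identity makes $r$ orthogonal to $\CL(\chi\sigma(wx+\eta))$ for all $(w,\eta)$, and hence to $\CL\chi$ and $\CL(x\chi)$. The functions $\chi$ and $x\chi$ span $\CH^2_{(0)}$ modulo $\CH^2_0(U)$. Together with the first identity, this shows that $r$ is orthogonal to $\CL\CH^2_{(0)}=L^2(U)$. Thus $r=0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{bonfanti} A.~Bonfanti, G.~Bruno, and C.~Cipriani. The challenges of the nonlinear regime for physics-informed neural networks. arXiv:2402.03864, 2024.

\bibitem{BPX} J.~H. Bramble, J.~E. Pasciak, and J.~Xu. Parallel multilevel preconditioners. \emph{Math. Comp.}, 55:1--22, 1990.

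\bibitem{calderon} A.~P. Calder\'on. Commutators of singular integral operators. \emph{Proc. Natl. Acad. Sci. USA}, 53:1092--1099, 1965.

\bibitem{daubechies} I.~Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.

\bibitem{davies} E.~B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.}, 109:319--333, 1987.

\bibitem{deryck} T.~De~Ryck, F.~Bonnet, S.~Mishra, and E.~de~B\'ezenac. An operator preconditioning perspective on training in physics-informed machine learning. In \emph{ICLR}, 2024.

\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{evans} L.~C. Evans. \emph{Partial Differential Equations}. AMS, second edition, 2010.

\bibitem{HLZZ} R.~Y. He, Y.~Liang, H.~Zhao, and Y.~Zhong. What can one expect when solving PDEs using shallow neural networks? arXiv:2510.27658, 2025.

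\bibitem{HRW} K.~H\"ollig, U.~Reif, and J.~Wipper. Weighted extended B-spline approximation of Dirichlet problems. \emph{SIAM J. Numer. Anal.}, 39:442--462, 2001.

\bibitem{JSC} D.~Jiang, J.~Sirignano, and S.~N. Cohen. Global convergence of deep Galerkin and PINNs methods for solving partial differential equations. arXiv:2305.06000, 2023.

\bibitem{JVCS} S.~Jiang, A.~Voronin, E.~Cyr, and B.~Southworth. On the convergence behavior of preconditioned gradient descent toward the rich learning regime. arXiv:2601.03162, 2026.

\bibitem{JinWu} B.~Jin and L.~Wu. On the extreme eigenvalues of the Gram matrix in physics-informed neural networks for the Poisson equation. arXiv:2608.22426, 2026.

\bibitem{molina} J.~Molina, P.~Perdikaris, M.~Petrache, M.~Courdurier, and F.~Sahli~Costabal. Operator-informed initialization for Fourier features physics-informed neural networks. arXiv:2610.03378, 2026.

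\bibitem{nash} J.~Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.}, 80:931--954, 1958.

\bibitem{RahimiRecht} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NeurIPS}, 2007.

\bibitem{raissi} M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.

\bibitem{RSS} K.~Riedl, J.~Sirignano, and K.~Spiliopoulos. Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit. arXiv:2611.34452, 2026.

\bibitem{RSSreg} K.~Riedl, K.~Spiliopoulos, and J.~Sirignano. Convergence analysis of Newton's method for neural networks in the overparameterized limit. arXiv:2605.08352, 2026.

\bibitem{simon} B.~Simon. A canonical decomposition for quadratic forms with applications to monotone convergence theorems. \emph{J. Funct. Anal.}, 28:377--385, 1978.

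\bibitem{dgm} J.~Sirignano and K.~Spiliopoulos. DGM: A deep learning algorithm for solving partial differential equations. \emph{J. Comput. Phys.}, 375:1339--1364, 2018.

\bibitem{strichartz} R.~S. Strichartz. Multipliers on fractional Sobolev spaces. \emph{J. Math. Mech.}, 16:1031--1060, 1967.

\bibitem{tepakbong} N.~Tepakbong, J.~Fan, X.~Zhou, and D.-X. Zhou. $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems. arXiv:2607.19167, 2026.

\bibitem{WWP} S.~Wang, H.~Wang, and P.~Perdikaris. On the eigenvector bias of Fourier feature networks: From regression to solving multi-scale PDEs with physics-informed neural networks. arXiv:2012.10047, 2020.

\bibitem{xie} Y.~Xie, H.~Chi, H.~Quan, Y.~Wang, W.~Wang, and Y.~Ma. Spectral analysis of hard-constraint PINNs: The spatial modulation mechanism of boundary functions. arXiv:2512.23295, 2025.

\end{thebibliography}

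\end{document}
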